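\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs,cite}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\dbE{\mathbb E}\def\dbP{\mathbb P}\def\dbR{\mathbb R}
\def\sE{\mathscr E}\def\sG{\mathscr G}\def\sK{\mathscr K}\def\sL{\mathscr L}
\def\sO{\mathscr O}\def\sQ{\mathscr Q}\def\sR{\mathscr R}
\def\cJ{\mathcal J}\def\BX{\mathbf X}\def\Bu{\mathbf u}
\def\e{\varepsilon}\def\rd{\mathrm d}\def\ri{\mathrm i}
\def\les{\leqslant}\def\ges{\geqslant}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\own}{own}\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Riccati Equilibria of Infinite Horizon Linear Quadratic Games with Many Players: Mean Field Convergence without Switching and a Folk Theorem with Switching}
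\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the stationary linear feedback Nash equilibria, given by coupled algebraic Riccati equations, of discounted $N$-player linear quadratic (LQ) games with mean field interaction, common noise and regime switching. The games have additive noise, invertible control matrices and positive definite homogeneous costs, and they satisfy a monotonicity condition under which the mean field equilibrium is unique. If there is no switching and the individual noise is nondegenerate, then the empirical means of all such equilibria with bounded average cost, symmetric or not, converge to the mean field equilibrium. With switching, every stabilizing linear feedback law for the mean can occur in the limit. For each such law and each large $N$, we add to the regime a finite-state component, which depends on $N$ and enters neither the dynamics nor the costs, and we construct an exact equilibrium with bounded costs whose mean follows that law with probability tending to one. When the individual noise is small, the costs can be brought close to the value of the mean field control problem.
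\end{abstract}

\noindent{\bf Keywords:} coupled algebraic Riccati equations, Markovian switching, common noise, feedback Nash equilibria, mean field limit, folk theorem

\medskip
\noindent{\bf AMS Mathematics Subject Classification.} 91A16, 91A15, 49N10, 93E20

\section{Introduction}

This work concerns feedback equilibria of infinite horizon LQ games with many players, common noise and Markovian switching. Mean field games were introduced by Huang, Malham\'e and Caines \cite{HMC} and by Lasry and Lions \cite{LL} as limits of games with many players. On a finite horizon, the convergence of closed-loop equilibria has been proved through the master equation \cite{CDLL}, and by compactness for compact action sets and nondegenerate individual noise \cite{Lacker,LLF,Djete}. The theorem of Lacker and Le Flem \cite{LLF} even lets the players observe an extra public signal that depends on $N$. For ergodic costs, Cardaliaguet and Rainer \cite{CR} showed that convergence can fail for approximate equilibria in strategies with memory; see also \cite{Erg}. Cooperation is known to be sustainable by strategies with memory in large repeated games \cite{SW}, and by nonlinear Markov strategies in some deterministic LQ games \cite{TM}.

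In LQ models one usually works in a much smaller class, namely the linear feedbacks given by coupled Riccati equations. Their large population limits are studied in \cite{HZ,CiR,Red}, among others. On an infinite horizon the equations are algebraic and may have many solutions \cite{Eng,CBZ}. The convergence of one branch of solutions therefore leaves open the behavior of the others.

Our starting point is the paper of Wei and Xu \cite{WX}. They solve infinite horizon LQ mean field control and game problems with common noise and a common regime process in open-loop form, and they ask for a feedback theory based on coupled Riccati equations. For control problems with switching, see \cite{MWY,DWXZ}. For games, such a theory must decide whether the feedback equilibria of the $N$-player game lead back to the mean field equilibrium. We show that switching changes the answer.

We take the form of control interaction used in \cite{WX}. We assume additive noise, an invertible control matrix, positive definite homogeneous costs, and coefficients that depend only on the regime; see (H1)--(H2) below. The mean field equilibrium is then unique. There are two main results.

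First, suppose that there is a single regime and that the individual noise is nondegenerate. Then the empirical means of \emph{every} Riccati equilibrium with bounded average cost are close to the mean field equilibrium (Theorem \ref{th-conv}). We assume neither symmetry of the equilibrium nor a bound on its gains. The proof rests on an inequality in the spirit of Kalman's frequency criterion \cite{Kalman}: the trace of a Nash feedback never exceeds that of the planner's feedback.

Second, a folk theorem holds once the regime may have a component that affects no coefficient (Theorem \ref{th-folk}). Every stabilizing linear feedback law for the mean, including the planner's, is then the limit of exact Riccati equilibria with bounded costs. For small individual noise, the costs can be made close to the planner's value. The strategies are linear, stationary and without memory, and they are optimal against all deviations from every initial state. The added component has finitely many states. It depends on $N$, and the gains in its rarely visited states are not bounded uniformly in $N$. Both theorems apply to the scalar game with $\rd X^i=u^i\rd s+\rd W^i$ and running cost $|u^i|^2+|X^i|^2+|\bar X|^2$.

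The second proof borrows self-generation from Abreu, Pearce and Stacchetti \cite{APS}, and rare but severe penalties from Becker \cite{Becker}. The difficulty is that a linear strategy cannot record a deviation, and that the chain does not react to the players. We build the penalties from an explicit two-player Riccati solution, which is passed around a ring of players by the chain.

Section 2 sets up the model. Section 3 treats the single regime case. Section 4 constructs self-generating solutions of the Riccati equations with switching, and Section 5 uses them to prove the folk theorem.

\section{Preliminaries}

We identify a symmetric matrix $M$ with the form $M(x)=\langle Mx,x\rangle$. The space $L^{2,\kappa}$ consists of the progressively measurable processes $\varphi$ with $\dbE\int_0^\infty e^{\kappa s}|\varphi_s|^2\rd s<\infty$. For quantities indexed by the players, a bar denotes the average.

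Let $\alpha$ be a Markov chain on a finite set $\mathbf M$, with generator $(a_{\imath\jmath})$ and a given initial state. Let $W^0,\dots,W^N$ be independent $n$-dimensional Brownian motions, independent of $\alpha$. Player $i$ has a state and a control in $\dbR^n$, with
\begin{equation}\label{state}
\rd X^i_s=\big[AX^i_s+B(u^i_s+k\bar u_s)\big]\rd s+\sigma\,\rd W^i_s+\gamma\,\rd W^0_s,\qquad X^i_0=x_0,
\end{equation}
and minimizes
\begin{equation}\label{cost}
J^i=\dbE\int_0^\infty e^{\kappa s}\big[R(u^i_s)+g(X^i_s,\bar X_s)\big]\rd s,\qquad
g(x,\bar x)=Q(x)+2\langle\bar Q\bar x,x\rangle+\widehat Q(\bar x).
\end{equation}
All matrices are $n\times n$ and are evaluated at $\alpha_s$, and $R,Q,\bar Q,\widehat Q$ are symmetric. We write $|\sigma|$ for the largest norm of $\sigma$ over the regimes. The following conditions are assumed throughout.
\begin{description}
\item[(H1)] $\kappa<0$, $k>-1$, and $B$ is invertible in every regime.
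\item[(H2)] In every regime, $R$, $g$ and $Q+\bar Q$ are positive definite.
\end{description}
The interaction $kB\bar u$ and the monotonicity condition on $Q+\bar Q$ correspond to (S1) and (PD)$_G$ in \cite{WX}, with strict inequalities. The term $\widehat Q$ does not affect the mean field equilibrium.

A \emph{refinement} of $\alpha$ is a finite-state Markov chain $\tilde\alpha=(\alpha,\beta)$, independent of the Brownian motions, in which $\alpha$ jumps from $\imath$ to $\jmath$ at total rate $a_{\imath\jmath}$ whatever the value of $\beta$. The coefficients do not depend on $\beta$. Controls are adapted to $\tilde\alpha$ and all the Brownian motions. A constant $\beta$ gives the original game.

Write the drift of $X=(X^1,\dots,X^N)$ as $\mathbf AX+\sum_j\mathbf B_ju^j$, and put $Q^i(x)=g(x^i,\bar x)$. Let $P=(P^i_c)$ be symmetric $Nn\times Nn$ matrices, indexed by the players $i$ and the states $c$ of $\tilde\alpha$. Set
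$$
\Theta^i_c=-R^{-1}\mathbf B_i^\top P^i_c,\qquad G_c=\mathbf A+\frac\kappa2I+\sum_j\mathbf B_j\Theta^j_c .
$$
With $\tilde a$ the generator of $\tilde\alpha$, the coupled Riccati equations are
\begin{equation}\label{ARE}
\sR^i_c(P):=G_c^\top P^i_c+P^i_cG_c+(\Theta^i_c)^\top R\Theta^i_c+Q^i+\sum_{c'}\tilde a_{cc'}P^i_{c'}=0 .
\end{equation}

\begin{definition}
A \emph{Riccati equilibrium} is a positive semidefinite solution of \eqref{ARE} whose feedbacks $u^j_s=\Theta^j_{\tilde\alpha_s}X_s$ have the following property. From any initial states and regime, no player can lower her cost by using another progressively measurable control while the others keep their feedbacks.
\end{definition}

Let $P\ges0$ solve \eqref{ARE}. If player $i$ uses a locally square integrable control and the others use their feedbacks, It\^o's formula gives
\begin{equation}\label{ito}
\begin{aligned}
&\dbE\Big[e^{\kappa t}P^i_{\tilde\alpha_t}(X_t)+\int_0^te^{\kappa s}\big(R(u^i_s)+Q^i(X_s)\big)\rd s\Big]\\
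&\qquad=P^i_{\tilde\alpha_0}(X_0)+\dbE\int_0^te^{\kappa s}\Big[\tr(\Sigma\Sigma^\top P^i_{\tilde\alpha_s})+R\big(u^i_s-\Theta^i_{\tilde\alpha_s}X_s\big)\Big]\rd s,
\end{aligned}
\end{equation}
where $\Sigma$ is the diffusion matrix of $X$. When all players use their feedbacks, the costs are thus finite. By (H2), $X\in L^{2,\kappa}$, and so
\begin{equation}\label{value}
J^i=P^i_{\tilde\alpha_0}(X_0)+\dbE\int_0^\infty e^{\kappa s}\tr(\Sigma\Sigma^\top P^i_{\tilde\alpha_s})\,\rd s .
\end{equation}
Identity \eqref{ito} also shows that no deviation with $X\in L^{2,\kappa}$ is profitable.

We turn to the limit. For a family $\Theta=(\Theta_\imath)$ of $n\times n$ matrices, let $\BX^\Theta$ solve
\begin{equation}\label{mean}
\rd\BX_s=[A\BX_s+(1+k)B\Bu_s]\rd s+\gamma\,\rd W^0_s,\qquad\BX_0=x_0,
\end{equation}
with $\Bu_s=\Theta_{\alpha_s}\BX_s$. We call $\Theta$ \emph{stabilizing} if $\BX^\Theta\in L^{2,\kappa}$ for all initial data. Its cost is
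$$
\cJ(\Theta)=\dbE\int_0^\infty e^{\kappa s}\big[R(\Bu_s)+g(\BX^\Theta_s,\BX^\Theta_s)\big]\rd s .
$$
A stabilizable LQ problem with Markovian switching and positive definite weights has a unique optimal control, which is a stabilizing linear feedback \cite{CFT}. Let $\Theta^C$ be the feedback that minimizes $\cJ$; it drives the mean in the mean field control problem. Let $\Theta^G$ be the optimal feedback for \eqref{mean} with running cost $(1+k)R(\Bu)+(Q+\bar Q)(\BX)$.

As in \cite{WX}, a \emph{mean field equilibrium} is a pair $(\BX,\Bu)\in L^{2,\kappa}$, adapted to $(W^0,\tilde\alpha)$, with the following property. When it replaces $(\bar X,\bar u)$ in \eqref{state}--\eqref{cost}, the optimal pair has conditional mean $(\BX,\Bu)$ given $(W^0,\tilde\alpha)$.

\begin{lemma}
For every refinement, the only mean field equilibrium is the solution of \eqref{mean} with feedback $\Theta^G$. Its cost is at least $\cJ(\Theta^G)$.
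\end{lemma}

\begin{proof}
The optimal pair $(X,u)$ is characterized by the existence of $Y\in L^{2,\kappa}$ with $Ru+B^\top Y=0$ and with drift $-(\kappa I+A^\top)Y-QX-\bar Q\BX$. At an equilibrium, conditioning turns this into the optimality system of the problem defining $\Theta^G$. Conversely, let $(\BX,\Bu)$ solve that problem. Then $(\BX,\Bu)$ and the conditional mean of $(X,u)$ both satisfy the player's optimality system with $\sigma=0$, so they coincide. The last claim is Jensen's inequality.
\end{proof}

Finally, we introduce the \emph{normal coordinates} of a regime:
\begin{equation}\label{normal}
z^i=\Phi^{-1}\Big(x^i-\frac k{1+k}\bar x\Big),\qquad v^i=R^{1/2}u^i,\qquad\Phi=BR^{-1/2}.
\end{equation}
Then $x^i=\Phi(z^i+k\bar z)$, and the map and its inverse are bounded uniformly in $N$. The drift of $z^i$ is $\tilde Az^i+v^i$, where $\tilde A=\Phi^{-1}A\Phi$, and the control cost is $|v^i|^2$. Let $\Pi_i$ be the orthogonal projection on the coordinates $z^i$. If the forms $P^i$ are written in these coordinates, the feedback is
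$$v=-Kz,\qquad K=\sum_i\Pi_iP^i.$$

\section{Riccati equilibria with many players---single regime case}

In this section $\mathbf M$ is a singleton and there is no refinement.

\begin{theorem}\label{th-conv}
Assume {\rm(H1)--(H2)}, let $\sigma$ be invertible, and let $C_0>0$. There is a constant $C$, independent of $N$, such that every Riccati equilibrium with $\frac1N\sum_iJ^i\les C_0$ satisfies
$$
\sup_{s\ges0}e^{\kappa s}\,\dbE\Big[\big|\bar X_s-\BX^{\Theta^G}_s\big|^2+\big|\bar u_s-\Theta^G\BX_s^{\Theta^G}\big|^2\Big]\les CN^{-1/2}.
$$
\end{theorem}

We work in normal coordinates and keep the letters $g,Q,\bar Q,\widehat Q$ for the transformed weights. Condition (H2) is preserved, since $Q+\bar Q$ becomes $(1+k)\Phi^\top(Q+\bar Q)\Phi$. Put $A_\kappa=\tilde A+\frac\kappa2I$, and let it act on each $z^i$. Let $P_0,P_1,P_2$ be the stabilizing solutions of
\begin{equation}\label{small}
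A_\kappa^\top P+PA_\kappa-P^2+M=0
\end{equation}
for $M=Q$, $M=Q+\bar Q$ and $M=Q+2\bar Q+\widehat Q$, respectively. Equation \eqref{ARE} reads
\begin{equation}\label{ARE1}
G^\top P^i+P^iG+K^\top\Pi_iK+Q^i=0,\qquad G=A_\kappa-K .
\end{equation}
Since $\sum_iQ^i>0$, summing over $i$ shows that $G$ is Hurwitz whenever $P^i\ges0$ for all $i$. The key to the theorem is the following a priori estimate.

\begin{lemma}\label{le-trace}
Every positive semidefinite solution of \eqref{ARE1} satisfies $\tr K\les(N-1)\tr P_0+\tr P_2$.
\end{lemma}

\begin{proof}
Let $\widehat P$ be the stabilizing solution of \eqref{small} on $\dbR^{Nn}$ with $M=\sum_iQ^i$, and let $\widehat G=A_\kappa-\widehat P$. Since $\sum_iQ^i(z)=\sum_iQ(z^i-\bar z)+Ng(\bar z,\bar z)$, we have $\tr\widehat P=(N-1)\tr P_0+\tr P_2$.

For $\omega\in\dbR$ put $\mathsf R=(\ri\omega-G)^{-1}$ and
$$
\mathsf T_i=\begin{pmatrix}(Q^i)^{1/2}\mathsf R\\ \Pi_i(I-K\mathsf R)\end{pmatrix}.
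$$
By \eqref{ARE1} and $\Pi_iK=\Pi_iP^i$,
$$
\mathsf T_i^*\mathsf T_i=\Pi_i+(I-\Pi_i)P^i\mathsf R+\mathsf R^*P^i(I-\Pi_i).
$$
Stack the matrices $\mathsf T_i$ into $\mathsf T$, and the matrices $\mathsf T_i\Pi_i$ into $\mathsf Y$. Then $\mathsf Y^*\mathsf Y=I$ and $\mathsf T^*\mathsf Y=\mathsf Z(\ri\omega)$, where
$$
\mathsf Z(s)=I+\sum_i(I-\Pi_i)P^i(s-G)^{-1}\Pi_i .
$$
Hence $|\det\mathsf Z(\ri\omega)|^2\les\det\mathsf T^*\mathsf T$. From $I-K\mathsf R=(\ri\omega-A_\kappa)\mathsf R$ and the equation for $\widehat P$ we get
$$\mathsf T^*\mathsf T=\mathsf R^*(\ri\omega-\widehat G)^*(\ri\omega-\widehat G)\mathsf R .$$
Therefore
$$
\varphi(s)=\det\mathsf Z(s)\,\frac{\det(s-G)}{\det(s-\widehat G)}
$$
has modulus at most one on the imaginary axis. It is holomorphic on the closed right half-plane and tends to one at infinity. By the maximum principle, $|\varphi(s)|\les1$ for $s>0$. The matrices $(I-\Pi_i)P^i\Pi_i$ have trace zero, so
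$\varphi(s)=1+s^{-1}(\tr K-\tr\widehat P)+O(s^{-2})$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-conv}]
\emph{Step 1: the response to a player's own state.}
Let $z(t)=e^{Gt}z$ and $v(t)=-Kz(t)$. By \eqref{ARE1},
$$
P^i(z)=\|(v^i,z^i,\bar z)\|^2,\qquad\text{where }\ \|(v,\zeta,\bar\zeta)\|^2:=\int_0^\infty\big(|v|^2+g(\zeta,\bar\zeta)\big)\rd t .
$$
For matrix-valued triples we sum over the columns. Let $(w^i,\zeta^i,\bar\zeta^i)$ be the $n\times n$ matrices that give $(v^i(t),z^i(t),\bar z(t))$ in terms of $z^i$, when $z^j=0$ for $j\ne i$. Let $\bar P=\frac1N\sum_iP^i$. Since $\Sigma\Sigma^\top\ges cI$, formula \eqref{value} gives $\tr\bar P\les C$. Consequently,
\begin{equation}\label{infl}
\sum_i\int_0^\infty|\bar\zeta^i|^2\rd t\les C .
\end{equation}

Put $F=A_\kappa-P_0$, $\zeta^0=e^{Ft}$ and $w^0=-P_0\zeta^0$. For square integrable $(v,\zeta)$ with $\dot\zeta=A_\kappa\zeta+v$, differentiating $(\zeta^0)^\top P_0\zeta$ gives
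\begin{equation}\label{polar}
\int_0^\infty\big[(w^0)^\top v+(\zeta^0)^\top Q\zeta\big]\rd t=P_0\zeta(0).
\end{equation}
Let $\e_i=\|(w^i-w^0,\zeta^i-\zeta^0,\bar\zeta^i)\|$. Expanding the square and using \eqref{polar},
$$
\tr(\Pi_iP^i)=\tr P_0+\e_i^2+2\int_0^\infty\tr\big[(\zeta^0)^\top\bar Q\bar\zeta^i\big]\rd t .
$$
Sum over $i$. Lemma \ref{le-trace} and \eqref{infl} yield $\sum_i\e_i^2\les C\sqrt N$.

\emph{Step 2: the mean feedback.}
By polarization, $(P^iz)^i$ is the scalar product of $(w^i,\zeta^i,\bar\zeta^i)$ with $(v^i,z^i,\bar z)$. Splitting off $(w^0,\zeta^0,0)$ and using \eqref{polar}, we obtain
$$
-v^i=P_0z^i+\psi(z)+\rho^i(z),\qquad\psi(z)=\int_0^\infty e^{F^\top t}\bar Q\bar z(t)\,\rd t,\qquad|\rho^i(z)|\les\e_iP^i(z)^{1/2}.
$$
Thus $|\bar\rho(z)|^2\les CN^{-1/2}\bar P(z)$. Along $z(t)$ we have
$$\dot{\bar z}=F\bar z-\psi-\bar\rho,\qquad\dot\psi=-F^\top\psi-\bar Q\bar z .$$
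By \eqref{small}, the bounded function $\chi=(P_0-P_1)\bar z+\psi$ then solves
$$
\dot\chi=-(A_\kappa-P_1)^\top\chi-(P_0-P_1)\bar\rho .
$$
Now $A_\kappa-P_1$ is Hurwitz and $\bar P(z(t))$ is nonincreasing. Hence $|\chi(0)|^2\les CN^{-1/2}\bar P(z)$. Since $\bar v+P_1\bar z=-\chi-\bar\rho$, we conclude that
\begin{equation}\label{fb}
|\bar v+P_1\bar z|^2\les CN^{-1/2}\bar P(z)\qquad\text{for all }z\in\dbR^{Nn}.
\end{equation}

\emph{Step 3: the state process.}
Let $Z$ be the state process in normal coordinates. In these coordinates $\Theta^G$ is $-P_1$. By \eqref{ito} and \eqref{value}, $e^{\kappa s}\dbE\bar P(Z_s)\les C_0$. Let $\Delta_s$ be $e^{\kappa s/2}$ times the difference between $\bar Z_s$ and the equilibrium mean. It starts at zero and solves a linear equation with the Hurwitz matrix $A_\kappa-P_1$. Its diffusion coefficient is $O(N^{-1/2})$, and by \eqref{fb} its forcing term has second moment $O(N^{-1/2})$, uniformly in $s$. Hence $\sup_s\dbE|\Delta_s|^2\les CN^{-1/2}$. Another use of \eqref{fb} bounds the controls.
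\end{proof}

\begin{remark}
Equilibria with bounded costs do exist for large $N$. Let $\hat z^i$ be the mean of the other players' states and $y^i=z^i-\hat z^i$. Insert $P^i=P(y^i)+2\langle P'\hat z^i,y^i\rangle+P''(\hat z^i)$ in \eqref{ARE1}. This gives a closed system for $(P,P',P'')$, smooth in $1/N$. At $1/N=0$ it is triangular, with $P=P_0$, $P'=P_1$ and a Lyapunov equation for $P''$. The diagonal blocks of its derivative are Lyapunov operators of Hurwitz matrices, so the implicit function theorem applies. Here $P^i$ depends only on $(z^i,\bar z)$, so \eqref{ito} rules out every profitable deviation.
\end{remark}

\section{Self-generating solutions of Riccati equations with Markovian switching}

This section treats an auxiliary game, in which $\dot z^i=v^i$ and player $i$ pays only $|v^i|^2$. A \emph{profile} is a tuple $E=(E^i)$ of quadratic forms on $\dbR^{Nn}$, one for each player. We write $E\ges0$ if every $E^i\ges0$. Put
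$$
K=K(E)=\sum_i\Pi_iE^i,\qquad\sQ^i(E)=K^\top E^i+E^iK-E^i\Pi_iE^i .
$$
We say that $E$ \emph{arises from} $H$ at rate $\nu>0$ if
\begin{equation}\label{arise}
E+\nu^{-1}\sQ(E)=H .
\end{equation}
This is the Riccati equation of a regime that is left at rate $\nu$ with expected continuation values $H$.

Relation \eqref{arise} is preserved by permutations of the players and by orthogonal changes of each $z^i$. It is preserved by multiplying $E,H,\nu$ by one positive number. It is also preserved by the \emph{dilation} of player $i$ by $t>0$, which replaces $z^i$ by $z^i/t$ in all forms and multiplies the form of player $i$ by $t^2$.

\begin{definition}
A finite set $\sE$ of profiles $E\ges0$ is \emph{self-generating} if each $E\in\sE$ arises from an interior point of $\operatorname{conv}(\sE\cup\{0\})$. Interiors are taken in the space of all profiles. We denote by $\sK$ the union of these interiors over all self-generating sets.
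\end{definition}

Finite unions and positive multiples of self-generating sets are self-generating. Hence $\sK$ is an open convex cone of positive definite profiles, invariant under the above symmetries. Here is the main result of the section.

\begin{theorem}\label{th-cone}
There is an absolute constant $N_0$ such that, for $N\ges N_0$, the cone $\sK$ is nonempty and its closure contains the following profiles.

{\rm(i)} Every $E\ges0$ such that, for each $i$, the form $E^i$ does not depend on $z^i$.

{\rm(ii)} For $p\ne q$, the profile with $E^p=|\xi|^2+3|\xi'|^2$, $E^q=3|\xi|^2+|\xi'|^2$ and $E^i=0$ for $i\ne p,q$. Here $\xi=Vz^p+\ell$ and $\xi'=Vz^q+\ell'$, the matrix $V$ is invertible, and $\ell,\ell'$ are linear functions of the states of the other $N-2$ players.
\end{theorem}

In the rest of the section the players are numbered $0,\dots,L$, where $L=N-1$. The scalar coordinates $z_j$ are numbered so that $z_j$ is the first coordinate of player $j$ for $j\les L$. Each coordinate has an \emph{owner}, the player who controls it. Let $\sG$ be the finite group generated by the permutations of the players and the signed permutations of each player's coordinates.

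\subsection{A two-player solution}

\begin{lemma}\label{le-duel}
Let $p\ne q$, $\xi=z_p+\ell$ and $\xi'=z_q+\ell'$, where $\ell,\ell'$ are linear forms in the states of the other $N-2$ players. The profile
$$
E^p=\xi^2+2\xi\xi'+3\xi'^2,\qquad E^q=3\xi^2-2\xi\xi'+\xi'^2
$$
arises at rate one from $H^p=10\xi'^2$, $H^q=10\xi^2$, all other forms being zero. The map $\mathrm{id}+\sQ$ has an invertible derivative at $E$.
\end{lemma}

\begin{proof}
Use $\xi,\xi'$ as coordinates in place of $z_p,z_q$. This does not change the directions controlled by $p$ and $q$. Then $K$ equals $\left(\begin{smallmatrix}1&1\\-1&1\end{smallmatrix}\right)$ on these two coordinates and vanishes elsewhere. Equation \eqref{arise} follows by multiplication.

The operator $\sL M=M+K^\top M+MK$ is invertible. On the $2\times2$ block, $\sL M=Y$ means
\begin{equation}\label{lyap}
M_{pq}=\frac{3Y_{pq}-Y_{pp}+Y_{qq}}{13},\qquad M_{pp}=\frac{Y_{pp}+2M_{pq}}3,\qquad M_{qq}=\frac{Y_{qq}-2M_{pq}}3 .
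\end{equation}
Let $\Delta$ be in the kernel of the derivative. For $i\ne p,q$ we have $\sL\Delta^i=0$, so $\Delta^i=0$. Put $s=\Delta^pe_p$, $r=\Delta^qe_q$, $f=e_p+3e_q$ and $f'=3e_p-e_q$. The remaining equations are
$$
\sL\Delta^p=-(fr^\top+rf^\top),\qquad\sL\Delta^q=-(f's^\top+sf'^\top).
$$
For $j\ne p,q$ they give $s_j=-r_j$ and $r_j=s_j$, so both vanish. On the block, \eqref{lyap} gives
$$
s=-\frac1{39}\begin{pmatrix}40&18\\21&27\end{pmatrix}r,\qquad r=-\frac1{39}\begin{pmatrix}-27&21\\18&-40\end{pmatrix}s .
$$
Thus $s=\frac1{1521}\left(\begin{smallmatrix}-756&120\\-81&-639\end{smallmatrix}\right)s$. This matrix is a strict contraction for the maximum norm. Hence $s=r=0$ and $\Delta=0$.
\end{proof}

We identify a profile of diagonal forms with the $N\times Nn$ matrix $H_{ij}=H^i_{jj}$. The entry $(i,j)$ is an \emph{own entry} if $i$ owns $j$, and $\own(H)$ is the sum of the own entries. We write $H\ges0$ if all entries are nonnegative. Averaging any profile over the sign changes in $\sG$ gives its diagonal part.

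\begin{lemma}\label{le-diag}
Let $H\ges0$ be diagonal, let $p\ne q$ be players, and let $\nu,m>0$. Suppose that
$$
\frac{H_{pp}+H_{qq}}\nu+\Big|\frac{H_{pq}}{10\nu m}-1\Big|+\Big|\frac{mH_{qp}}{10\nu}-1\Big|\les\rho,
$$
where $\rho$ is less than a small absolute constant. Then a profile $E\ges0$, continuous in $H$, arises from $H$ at rate $\nu$. Its only off-diagonal entries are $c_i=E^i_{pq}=E^i_{qp}$. Let $D$ be its diagonal part. Then $D_{ij}\les H_{ij}$ for $j\ne p,q$. Moreover, with each coefficient correct up to a factor $1+O(\rho)$,
$$
D_{pp}=D_{qq}=\nu,\quad D_{pq}=3\nu m,\quad D_{qp}=3\nu/m,\quad c_p=\nu\sqrt m,\quad c_q=-\nu/\sqrt m,
$$
and for $i\ne p,q$,
$$
D_{ip}=\frac{11}{39}H_{ip}+\frac2{39m}H_{iq},\qquad D_{iq}=\frac{2m}{39}H_{ip}+\frac{11}{39}H_{iq},\qquad
c_i=\frac{H_{iq}}{13\sqrt m}-\frac{\sqrt m}{13}H_{ip}.
$$
\end{lemma}

\begin{proof}
After a multiplication and a dilation of player $p$, we may take $\nu=m=1$. For profiles of the stated shape, \eqref{arise} splits into the block $\{p,q\}$ and the single coordinates $j\ne p,q$.

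If $j\ne p,q$ has owner $o$, let $E^o_{jj}\ges0$ solve $E^o_{jj}+(E^o_{jj})^2=H_{oj}$, and put $E^i_{jj}=H_{ij}/(1+2E^o_{jj})$ for $i\ne o$. On the block, $E^p$ and $E^q$ are given by the inverse function theorem and Lemma \ref{le-duel}, applied with two players and $n=1$. The other blocks solve $E^i+K^\top E^i+E^iK=H^i$, where $K$ is within $O(\rho)$ of $\left(\begin{smallmatrix}1&1\\-1&1\end{smallmatrix}\right)$. They are positive semidefinite, and \eqref{lyap} gives their entries.
\end{proof}

We call this construction a \emph{duel} with parameters $(p,q,\nu,m)$.

\subsection{Existence of a self-generating set}

A duel has two useful effects. It multiplies a participant's entry $H_{pq}$ by $3/10$, but a bystander's entry $H_{iq}$ by the smaller number $11/39$. This concentrates the values on one player. When $m$ is large, a duel also amplifies the bystanders' values and moves them from column $p$ to column $q$. We alternate the two effects, with a new partner in each round.

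\begin{proposition}\label{pr-exist}
There is an absolute constant $N_0$ such that $\sK\ne\emptyset$ for all $N\ges N_0$.
\end{proposition}

\begin{proof}
Let $\e>0$ be small and set
$$\theta=0.95,\qquad\eta=\e^5,\qquad r_i=\e^3\theta^i.$$
Let $L$ be any integer with $\theta^L\les\e^{20}$. Then $\e^L\les\e^{20}\theta^L$ as well. The symbols $O$ and $o$ refer to $\e\to0$, uniformly in $L$, $n$ and all indices. A permutation $\pi$ of the players acts by $(\pi T)_{\pi i,\pi j}=T_{ij}$.

Consider the pairs $(T,Z)$ of nonnegative diagonal profiles such that
\begin{itemize}
\item[(a)] $T_{01}=1$, $T_{10}\les\e\eta^2$ and $\own(T)\les\e\eta$;
\item[(b)] $T_{i1}\les r_i$ and $T_{i0}\les\e\eta r_i$ for $2\les i\les L$;
\item[(c)] column $j$ of $T$ has sum at most $\e^j$ for $2\les j\les L$, and the columns $j>L$ have total sum at most $\e^L$;
\item[(d)] $Z$ is $\sG$-invariant, and its entries have sum at most $\e^L$.
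\end{itemize}
They form a nonempty compact convex set. We define a continuous map of this set into itself.

\emph{Step 1: a duel between players $0$ and $1$.} Put
$$H=T+100\eta^2\,(0\,1)T+Z,$$
where $(0\,1)$ is the transposition. Then $H_{01}=1+o(1)$, $H_{10}=100\eta^2(1+o(1))$ and $\own(H)=o(\eta)$. For $i\ges2$, we have $H_{i1}\les(1+o(1))r_i$ and $H_{i0}=o(\eta r_i)$. Apply Lemma \ref{le-diag} with parameters $(0,1,\eta,1/(10\eta))$. It gives a profile $E$ whose diagonal part $D$ satisfies
\begin{equation}\label{D}
\begin{gathered}
D_{01}=\tfrac3{10}+o(1),\qquad D_{10}=O(\eta^2),\qquad D_{00},\,D_{11}=\eta(1+o(1)),\\
D_{i1}\les\big(\tfrac{11}{39}+o(1)\big)r_i,\qquad D_{i0}=O(\eta r_i)\qquad(2\les i\les L).
\end{gathered}
\end{equation}
The other own entries of $D$ have sum $o(\eta)$. The bounds in (c) hold for $D$ up to a factor $3$.

\emph{Step 2: a duel between players $1$ and $L$.} Let $\pi$ be the cycle $0\mapsto1\mapsto L\mapsto0$, and put
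$$H'=D+10\e\,\pi T+10\e^7\,(0\,L)T+Z .$$
From (a)--(d) and \eqref{D} we read off
$$
\begin{gathered}
H'_{1L}=10\e(1+o(1)),\qquad H'_{L1}=10\e^7(1+o(1)),\qquad\own(H')=O(\e^5),\\
H'_{01}=\tfrac3{10}+o(1),\qquad H'_{0L}=o(1),\\
H'_{i1}\les\big(\tfrac{11}{39}+o(1)\big)r_i,\qquad H'_{iL}=o(r_i)\qquad(2\les i<L).
\end{gathered}
$$
Both permutations send column $L$ to column $0$, so $H'_{i0}=D_{i0}+O(\e^L)$ for all $i$. Except for column $L$, the bounds in (c) hold for $H'$ up to a factor $5$.

Apply Lemma \ref{le-diag} with parameters $(1,L,\e^4,\e^{-3})$. It gives a profile $E'$ with diagonal part $D'$, and
$$\lambda:=D'_{0L}=\tfrac1{65}\,\e^{-3}(1+o(1)).$$

\emph{Step 3: the fixed point.} Let $\tau$ be the cycle $1\mapsto2\mapsto\dots\mapsto L\mapsto1$. Define
$$
T'=\lambda^{-1}\tau D',\qquad Z'=\frac{\e^{2L}}{|\sG|}\sum_{h\in\sG}h(E+E').
$$
We check (a)--(d) for $(T',Z')$. First, $T'_{01}=1$, $T'_{10}=O(\eta r_L+\e^L)$ and $\own(T')=O(\e^7)$. This gives (a). Next, $T'_{21}=D'_{1L}/\lambda=O(\e^4)$ and $T'_{20}=O(\e^3\eta^2)$. For $2\les i<L$,
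$$
T'_{i+1,1}=\frac{D'_{iL}}{D'_{0L}}\les\Big(\frac{110}{117}+o(1)\Big)r_i,\qquad T'_{i+1,0}=O(\e^3\eta r_i).
$$
Since $110/117<\theta$, we get (b). Column $1$ of $D'$ has sum $O(1)$, so column $2$ of $T'$ has sum $O(\e^3)$. For $2\les j<L$, column $j+1$ of $T'$ has sum $O(\e^{j+3})$, and the columns $j>L$ have total sum $O(\e^{L+3})$. This gives (c). Finally, the entries of $D+D'$ have sum $O(\e^{-3})$, which gives (d).

For small $\e$, Brouwer's theorem provides a fixed point $(T,Z)=(T',Z')$. Let $\sE_0$ be the union of the $\sG$-orbits of $2E$ and $E'$. Then $T$, $D$ and $Z$ are nonnegative combinations of $\sE_0$, with total weights $1/\lambda$, $1/2$ and $\frac32\e^{2L}$. In $Z$ every element has positive weight. Hence $2H$ and $H'$ are combinations of $\sE_0$ with positive weights of sum less than one. The profiles $2E$ and $E'$ arise from $2H$ and $H'$.

\emph{Step 4: interior points.} Let $\mathscr V$ be the span of $\sE_0$. It is $\sG$-invariant, so it contains the diagonal and the off-diagonal parts of $E$ and $E'$. We use the $\ell^1$ norm of the entries, together with the following consequence of the Neumann series: a subspace within distance $1/2$ of every coordinate vector is the whole space.

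By Lemma \ref{le-diag}, the off-diagonal entries of both $E$ and $E'$ satisfy $\sum_{i\ne0}|c_i|=o(|c_0|)$. In $E$, player $0$ owns one of the two coordinates involved. In $E'$ she owns neither. Applying $\sG$, we see that $\mathscr V$ contains, in each player's form separately, every monomial $z_jz_l$ whose factors have different owners.

Let $U_{ij}$ denote the coordinate vectors of the diagonal profiles. We have $T=U_{01}+o(1)$. Hence some combination of $\sG$-images of $T$, with total absolute weight $O(1)$, agrees with $D$ outside the own entries. Its own entries have norm $O(\e\eta)$. Subtracting it from $D$ gives an element $\eta(U_{00}+U_{11}+o(1))$ of $\mathscr V$ supported on the own entries. Since
$$2U_{00}=(U_{00}+U_{11})+(U_{00}+U_{22})-(U_{11}+U_{22}),$$
$\mathscr V$ contains all profiles supported on the own entries. Using $T$ again, it contains all diagonal profiles.

Only the monomials with two distinct coordinates of one owner remain. Choose finitely many orthogonal matrices $O$, including the identity, such that the matrices $Oe_1e_1^\top O^\top$ span the symmetric $n\times n$ matrices. Apply each $O$ to all players, and let $\sE$ be the union of the resulting images of $\sE_0$. Then $\sE$ spans all profiles. Being $\sG$-invariant, $Z$ is unchanged by each $O$. So every element of $\sE$ arises from a combination of all of $\sE$, with positive weights of sum less than one. Such a combination is an interior point of $\operatorname{conv}(\sE\cup\{0\})$.

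Thus $\sE$ is self-generating. Fixing a sufficiently small $\e$ determines $N_0$.
\end{proof}

\subsection{Proof of Theorem \ref{th-cone}}

If $E\ges0$ arises from $H\in\sK$, then $E$ can be added to a self-generating set, so $E\in\overline\sK$. We also use the following limiting form of this observation.
\begin{description}
\item[(R)] Let $E$ arise from $H\in\overline\sK$ at rate $\nu$. Suppose that $\mathrm{id}+\nu^{-1}\sQ$ has an invertible derivative at $E$ and that $-\frac\nu2I-K(E)$ is Hurwitz. Then $E\in\overline\sK$.
\end{description}
Indeed, from each $H'\in\sK$ near $H$ there arises some $E'$ near $E$. With $K=K(E')$, it solves the Lyapunov equations $\nu E'^i+K^\top E'^i+E'^iK=\nu H'^i+K^\top\Pi_iK$. Hence $E'\ges0$ and $E'\in\overline\sK$.

(i) Let $\sK_i$ be the set of forms $M$ that do not depend on $z^i$ and that give a profile in $\overline\sK$ when assigned to player $i$, with zero for the others. Dilate player $i$ by $t$, divide by $t^2$ and let $t\to\infty$. This shows that
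\begin{equation}\label{proj}
E\in\overline\sK\quad\Longrightarrow\quad E^i|_{z^i=0}\in\sK_i .
\end{equation}
By Proposition \ref{pr-exist} and averaging, $\sK$ contains a $\sG$-invariant profile $Z$. By \eqref{proj}, $\sum_{j\ne i}|z^j|^2\in\sK_i$. Dilating the other players gives $|z^j|^2\in\sK_i$ for each $j\ne i$.

Fix distinct players $i,p,q$ and $m>0$. Let $H^p=10m|z^q|^2$ and $H^q=10m^{-1}|z^p|^2$, the other forms being zero. Apply Lemma \ref{le-diag} to $H+tZ\in\sK$ and let $t\downarrow0$. We obtain $E\in\overline\sK$ with $E^i=0$, such that $K=K(E)$ equals
$$\begin{pmatrix}1&\sqrt m\\-1/\sqrt m&1\end{pmatrix}$$
on the coordinates $p,q$ and vanishes elsewhere.

Let $M\in\sK_i$, and let $E_M\in\overline\sK$ be obtained from $E$ by giving $M$ to player $i$. Then $K(E_M)=K$. For large $\nu$, a profile $E_M-\nu^{-1}\sQ(E_M)+O(\nu^{-2})$ arises from $E_M$, and (R) applies to it. By \eqref{proj},
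$$M-\nu^{-1}(K^\top M+MK)+O(\nu^{-2})\in\sK_i .$$
So the linear vector field $M\mapsto-(K^\top M+MK)$ belongs at each point to the tangent cone of the closed convex set $\sK_i$. By Nagumo's theorem \cite{Aubin}, $\sK_i$ is invariant under the substitutions $z\mapsto e^{-tK}z$, $t\ges0$.

Replace $t$ by $t/\sqrt m$ and let $m\to\infty$. Then $\sK_i$ is invariant under the shear $z_p\mapsto z_p-tz_q$. By symmetry, it is invariant under all shears between coordinates of two distinct players other than $i$. These shears generate the special linear group of the variables $(z^j)_{j\ne i}$. A nonzero closed convex cone of positive semidefinite forms that is invariant under this group contains all such forms. This proves (i).

(ii) By (i), the profile $H$ of Lemma \ref{le-duel} lies in $\overline\sK$. By (R), so does the profile $E$ of that lemma. Changing the signs of $z^q$ and $\ell'$ gives the same profile with $\xi'$ replaced by $-\xi'$. The average of the two is $(\xi^2+3\xi'^2,\,3\xi^2+\xi'^2)$. After a rotation and a multiplication, this is the contribution of one row of $V$. Summing over the rows proves (ii). \qed

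\section{Riccati equilibria with many players---regime-switching case}

We return to the game \eqref{state}--\eqref{cost}, with players $1,\dots,N$ and an arbitrary finite set $\mathbf M$, possibly a singleton.

\begin{theorem}\label{th-folk}
Assume {\rm(H1)--(H2)}. Let $\Theta$ be stabilizing and let $\delta>0$. There are constants $N_1$ and $C$, independent of $\sigma$, with the following property. For every $N\ges N_1$ there are a refinement $(\alpha,\beta)$, depending on $N$ and started at $\beta_0=0$, and a Riccati equilibrium, such that
\begin{itemize}
\item[\rm(i)] $\bar u_s=\Theta_{\alpha_s}\bar X_s$ whenever $\beta_s=0$, and $\dbP(\beta_s=0\text{ for all }s\les N)\ges1-1/N$;
\item[\rm(ii)] $|J^i-\cJ(\Theta)|\les\delta+C|\sigma|^2$ for every player $i$.
\end{itemize}
\end{theorem}

We first show that a defect in the Riccati equations can be removed by refining the regime, provided that it lies in $\sK$.

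\begin{proposition}\label{pr-real}
Let $P=(P^i_\imath)_{\imath\in\mathbf M}$ be positive semidefinite, and let $S_\imath=-(\sR^i_\imath(P))_i$ be its defect in \eqref{ARE} for the unrefined chain. Suppose that each $S_\imath$, written in the normal coordinates of $\imath$, belongs to $\sK$. Then there is a self-generating set $\sE$ such that the following holds for all large $\lambda$. There are a refinement with $\beta\in\{0\}\cup\sE$ and a Riccati equilibrium with
$$P_{(\imath,0)}=P_\imath,\qquad P_{(\imath,E)}=\lambda E\quad\text{in the normal coordinates of }\imath .$$
The component $\beta$ leaves $0$ at rate at most $1/\lambda$ and returns to $0$ at rate at least $c\lambda$, where $c>0$ does not depend on $\lambda$.
\end{proposition}

\begin{proof}
\emph{Step 1: the transition rates.}
Choose a self-generating set $\sE$ such that all $S_\imath$ are interior points of $\operatorname{conv}(\sE\cup\{0\})$. The set $\sE$ spans all profiles. Every interior point is a combination of $\sE$ with positive weights of sum less than one.

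Whenever $\alpha$ jumps, we reset $\beta$ to $0$. From $(\imath,0)$, let the chain jump to $(\imath,E)$ at rate $\pi_E/\lambda$. Equation \eqref{ARE} in the state $(\imath,0)$ becomes
\begin{equation}\label{rate0}
\sum_{E\in\sE}\pi_E\big(E-\lambda^{-1}P_\imath\big)=S_\imath .
\end{equation}

Next, let $E\in\sE$ arise at rate $\nu$ from the interior point $H$. From $(\imath,E)$, let the chain jump to $(\imath,E')$ at rate $\lambda\nu\pi'_{E'}$, and to $(\imath,0)$ at rate $\lambda\nu(1-\sum\pi'_{E'})$. A jump to the same state is ignored. In the state $(\imath,E)$, the terms of \eqref{ARE} that do not involve these rates equal $-\lambda^2\sQ(E)+O(\lambda)$. After division by $\lambda^2\nu$, the equation becomes
\begin{equation}\label{rate1}
\sum_{E'\in\sE}\pi'_{E'}\big(E'-\lambda^{-1}P_\imath\big)=H+O(\lambda^{-1}),
\end{equation}
where the right side does not depend on $\pi'$.

The systems \eqref{rate0} and \eqref{rate1} are linear in the weights. In the limit $\lambda=\infty$ they are surjective and have positive solutions of sum less than one. For large $\lambda$ they therefore have nearby solutions. With these rates, \eqref{ARE} holds exactly.

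\emph{Step 2: deviations.}
By \eqref{ito}, it suffices to show that a deviation of player $i$ with finite cost leaves $X$ in $L^{2,\kappa}$.

Consider first the system with $u^i=0$ and no Brownian noise, the others keeping their feedbacks. Start it at $x$ in a state $(\imath,b)$, and let $z$ be the normal coordinates of $x$. Suppose that $\bar X=0$ on $[0,1]$ almost surely. With positive probability, the chain enters any given state $(\imath,E)$ arbitrarily early and stays there until time one. By continuity, $\bar z=0$ and the velocity of $\bar z$ at $z$ vanishes in each state $(\imath,E)$. This means that
$$\sum_{j\ne i}(E^jz)^j=0\qquad\text{for all }E\in\sE .$$
Since $\sE$ spans all profiles, $z=0$. Hence the quadratic form $x\mapsto\dbE\int_0^1|\bar X_s|^2\rd s$ is positive definite for each initial regime.

Now restore $u^i$ and the noise. The Markov property of $\tilde\alpha$ and the standard estimate for linear equations give
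$$
\dbE|X_t|^2\les C\,\dbE\int_t^{t+1}\big(|\bar X_s|^2+|u^i_s|^2+1\big)\rd s,\qquad t\ges0 .
$$
A finite cost puts $\bar X$ and $u^i$ in $L^{2,\kappa}$. Multiplying by $e^{\kappa t}$ and integrating, we get $X\in L^{2,\kappa}$.
\end{proof}

To apply the proposition we need a criterion for membership in $\sK$. For a symmetric matrix $\Lambda$, put
$$
\hat z^i=\frac1{N-1}\sum_{j\ne i}z^j,\qquad y^i=z^i-\hat z^i,\qquad\Var^i(\Lambda)=\frac1{N-1}\sum_{j\ne i}\Lambda(z^j-\hat z^i).
$$
The profiles that are invariant under permutations of the players are exactly those of the form
\begin{equation}\label{exch}
S^i=f(y^i,\hat z^i)+\Var^i(\Lambda),
\end{equation}
with $f$ a quadratic form on $\dbR^{2n}$. Let $\sO$ be the open set of pairs $(f,\Lambda)$ such that
$$
f(y,\hat z)=|Vy+V'\hat z|^2+\Lambda'(\hat z),\qquad V=V^\top>0,\quad\Lambda>3V^2,\quad\Lambda'>3V'^\top V'.
$$

\begin{lemma}\label{le-exch}
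Each point of $\sO$ has a neighborhood on which the profiles \eqref{exch} belong to $\sK$ for all large $N$.
\end{lemma}

\begin{proof}
Fix a compact neighborhood in $\sO$. For $j\ne i$, the mean of the other $N-2$ states is $\hat z^{ij}=\hat z^i-(z^j-\hat z^i)/(N-2)$. Put $\xi^{ij}=Vz^i+(V'-V)\hat z^{ij}$. Then
$$
\xi^{ij}=Vy^i+V'\hat z^i-\frac{V'-V}{N-2}(z^j-\hat z^i),\qquad
\xi^{ji}=V'\hat z^i+\Big(V-\frac{V'-V}{N-2}\Big)(z^j-\hat z^i).
$$
Apply Theorem \ref{th-cone}(ii) to each pair $\{i,j\}$, and add the results with weight $1/(N-1)$. We get a profile in $\overline\sK$ in which player $i$ has the form
$$
\frac1{N-1}\sum_{j\ne i}\big(|\xi^{ij}|^2+3|\xi^{ji}|^2\big)=|Vy^i+V'\hat z^i|^2+3|V'\hat z^i|^2+\Var^i\big(3V^2+O(1/N)\big).
$$
For large $N$, the difference between $S^i$ and this form is positive semidefinite and does not depend on $z^i$. By Theorem \ref{th-cone}(i), $S\in\overline\sK$.

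Finally, take a permutation invariant $Z\in\sK$. If $(f,\Lambda)$ is interior to the neighborhood, then $S-tZ\in\overline\sK$ for small $t>0$. Hence $S\in\sK$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-folk}]
\emph{Step 1: the values for $\beta=0$.}
Choose $\delta'>0$ with $\delta'\,\dbE\int_0^\infty e^{\kappa s}|\BX^\Theta_s|^2\rd s\les\delta/2$. Let $w_\imath(\bar x)$ be the cost of the feedback $\Theta$ started at $(\bar x,\imath)$, with $\gamma=0$ and with $\delta'|\BX|^2$ added to the running cost. The forms $w_\imath$ are positive definite and solve the corresponding coupled Lyapunov equations.

In the normal coordinates of $\imath$, the relation $\bar u=\Theta_\imath\bar x$ reads $\bar v=\Gamma_\imath\bar z$ for some matrix $\Gamma_\imath$. Define
\begin{equation}\label{ansatz}
P^i_\imath=\mu|y^i|^2+2\mu\Var^i(I)-2\langle y^i,\Gamma_\imath\hat z^i\rangle+w_\imath\big((1+k)\Phi_\imath\hat z^i\big),
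\end{equation}
where $\mu$ is a large constant, independent of $N$. For large $\mu$ these forms are positive semidefinite. Their feedback is
$$v^i=-\mu y^i+\Gamma_\imath\hat z^i .$$
The $y^i$ have mean zero and the $\hat z^i$ have mean $\bar z$. Hence $\bar v=\Gamma_\imath\bar z$ exactly.

\emph{Step 2: the defect.}
Under this feedback, the drifts of $y^i$, $\hat z^i$ and $z^j-\hat z^i$ are
$$(\tilde A-\mu I)y^i,\qquad(\tilde A+\Gamma_\imath)\hat z^i,\qquad(\tilde A-\mu I)(z^j-\hat z^i),$$
up to terms in these same variables with coefficients $O(1/N)$ for fixed $\mu$. The normal coordinates of two regimes differ by one matrix applied to every $z^i$. So the defect $S_\imath$ has the form \eqref{exch}, and its coefficients converge as $N\to\infty$.

We compute the limit. The terms of order $\mu^2$ are $2\mu^2|y^i|^2+4\mu^2\Var^i(I)$ from the drift and $-\mu^2|y^i|^2$ from the control cost. The cross terms of order $\mu$ are $-2\mu\langle y^i,\Gamma_\imath\hat z^i\rangle$ from the drift and its opposite from the control cost, so they cancel. The terms in $\hat z^i$ alone are given by the Lyapunov equations for $w$. The limit is therefore
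$$
f(y,\hat z)=\big\langle(\mu^2I+O(\mu))y,y\big\rangle+\big\langle O(1)\hat z,y\big\rangle+\delta'\big|(1+k)\Phi_\imath\hat z\big|^2,\qquad\Lambda=4\mu^2I+O(\mu).
$$
Completing the square gives
$$V=\mu I+O(1),\qquad V'=O(\mu^{-1}),\qquad\Lambda'=\delta'(1+k)^2\Phi_\imath^\top\Phi_\imath+O(\mu^{-2}).$$
Fix $\mu$ so large that $(f,\Lambda)\in\sO$ in every regime. By Lemma \ref{le-exch}, $S_\imath\in\sK$ for all $N\ges N_1$. Neither $\mu$ nor $N_1$ depends on $\sigma$. Proposition \ref{pr-real} now gives a Riccati equilibrium for each large $\lambda$, and (i) holds once $\lambda\ges N^2$.

\emph{Step 3: the costs.}
The bounds on the rates give $\dbP(\beta_s\ne0)\les1/(c\lambda^2)$, and the values for $\beta\ne0$ are $O(\lambda)$. Hence, for fixed $N$ and $\lambda\to\infty$, formula \eqref{value} yields
$$
J^i\longrightarrow P^i_{\alpha_0}(X_0)+\dbE\int_0^\infty e^{\kappa s}\tr(\Sigma\Sigma^\top P^i_{\alpha_s})\,\rd s .
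$$
When all states equal $\bar x$, \eqref{ansatz} reduces to $w_\imath(\bar x)$. The initial term and the common noise therefore contribute
$$
w_{\alpha_0}(x_0)+\dbE\int_0^\infty e^{\kappa s}\tr(\gamma\gamma^\top w_{\alpha_s})\,\rd s=\cJ(\Theta)+\delta'\,\dbE\int_0^\infty e^{\kappa s}|\BX^\Theta_s|^2\rd s .
$$
The trace of \eqref{ansatz} is bounded uniformly in $N$, so the individual noises contribute at most $C|\sigma|^2$. Taking $\lambda$ large proves (ii).
\end{proof}

\begin{corollary}
Assume {\rm(H1)--(H2)}, and allow refinements that depend on $N$.

{\rm(i)} For every $\sigma$ and every stabilizing $\Theta$, there are Riccati equilibria for all large $N$, with uniformly bounded costs, such that $\sup_{s\les T}|\bar X_s-\BX^\Theta_s|\to0$ in probability for each $T$.

{\rm(ii)} Suppose that $\cJ(\Theta^C)<\cJ(\Theta^G)$ and that $|\sigma|$ is small. Then for all large $N$ there is a Riccati equilibrium in which every player pays less than in the mean field equilibrium, by a margin independent of $N$.
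\end{corollary}

\begin{proof}
Until $\beta$ leaves $0$, the process $\bar X$ solves the equation of $\BX^\Theta$ with the extra noise $\sigma\,\rd\bar W$, which is $O(N^{-1/2})$. This proves (i). For (ii), apply Theorem \ref{th-folk} with $\Theta=\Theta^C$ and $\delta=\frac13(\cJ(\Theta^G)-\cJ(\Theta^C))$, and require $C|\sigma|^2\les\delta$.
\end{proof}

We end with a comparison of the two cases. For constant coefficients and invertible $\sigma$, Theorems \ref{th-conv} and \ref{th-folk} concern the same dynamics, the same costs and the same mean field game. The only difference is whether the players observe a finite Markov chain. The step that fails with switching is Lemma \ref{le-trace}: the feedback of \eqref{ansatz} has $\tr K=\mu Nn$, and $\mu$ can be arbitrarily large. There is no conflict with \cite{LLF}, where the horizon is finite and the action set is compact.

Our refinement depends on $N$, and its rare states carry large gains. We have not determined whether convergence can fail for one finite chain that is fixed as $N$ grows. Degenerate control matrices and controlled diffusion coefficients are not covered either.

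\end{document}
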